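\documentclass[11pt,leqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath,mathtools,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\inner}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\Ortho}{Ortho}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
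\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\St}{St}

\title[A Dichotomy for Muon on Matrix Manifolds]{One Polar Factor or No Closed Form:\\ A Dichotomy for Muon on Matrix Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Muon update maximizes a linear function over the spectral-norm ball and equals a polar factor. On a matrix manifold the ball is cut by a tangent space, and exact formulas have so far been found case by case. We determine when such a formula exists, for every tangent space made of a fixed arrangement of free, symmetric and skew-symmetric $k\times k$ blocks with arbitrary linear ties between them. There are only two possibilities. If the space reduces to a direct sum of \emph{staircases}, the exact update is one polar factor of a linear lift of the gradient. Otherwise, no finite sequence of arithmetic operations, comparisons, radicals and eigendecompositions computes it, unless one of the decompositions has order $2^{\Omega(k)}$. Computing it to high precision is then at least as hard as solving the max-cut semidefinite program. For irreducible tangent spaces the closed-form cases can be listed: all matrices $Z$, or all $Z$ for which $U^\top Z$ is symmetric, or all $Z$ for which it is skew-symmetric, where $U$ is a fixed orthonormal frame. Thus the recent Stiefel formula and its symmetric twin are the only irreducible closed forms beyond singular value invariance. Flag manifolds, embedded low-rank manifolds, Cholesky factors and all connected incomplete block masks lie on the hard side.
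\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Muon~\cite{jordan} performs steepest descent in the spectral norm~\cite{oldnorm}. It is practical because the underlying linear maximization oracle (LMO) is solved by a single polar factor. On a manifold the step must also be tangent, and the polar factor is usually infeasible. Li et al.~\cite{imuon} identify this coupling as one of two basic obstacles to Muon on manifolds. They show that it disappears when the scaled tangent space is singular value (SV) invariant or has a contractive orthogonal projection. In other cases one changes the norm, approximates the step, or runs an inner solver~\cite{imuon,riemannion,loramuon,mcsd,modular}.

These sufficient conditions are not necessary. The Stiefel manifold satisfies neither, yet Solonko et al.~\cite{skewon} found an exact formula for it by lifting the problem to a larger matrix space. Two questions follow.

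\begin{itemize}[leftmargin=0.3in]
\item \textbf{(Q1) Which tangent spaces admit a closed-form update?} The Stiefel formula could be an isolated case or the first of many.
\item \textbf{(Q2) Do more elaborate formulas help?} Where one polar factor fails, a longer combination of decompositions, Sylvester equations and case distinctions could still succeed.
\end{itemize}

We answer both questions for all block-structured tangent spaces (Definition~\ref{def:template}). The main idea is to ask which vectors can be top singular vectors of a tangent direction. Such vectors satisfy certain quadratic equations. If these equations are also sufficient, the tangent space is rigid enough to be classified. If they are not, one fixed hard problem appears as a limit of the LMO, whatever the manifold. Our contributions are as follows.

\begin{itemize}[leftmargin=0.3in]
\item \textbf{A dichotomy (Section~\ref{sec:dichotomy}).} The exact update is one polar factor of a linear lift if the tangent space reduces to a direct sum of staircases. In every other case it needs decompositions of exponential order (Theorem~\ref{thm:main}). This settles (Q1) and gives a negative answer to (Q2).
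\item \textbf{The list of irreducible cases (Section~\ref{sec:manifolds}).} Apart from the full matrix space, only the Stiefel tangent space and its symmetric twin have closed forms (Corollary~\ref{cor:irreducible}). For the usual manifolds, a dimension count now decides the question. The twin gives an exact update on the symplectic Stiefel manifold.
\item \textbf{A common obstruction (Section~\ref{sec:lower}).} Every LMO on the hard side contains the problem of making a matrix positive semidefinite by the smallest block-diagonal correction (Proposition~\ref{prop:limit}). This yields the exponential bound and a polynomial-time reduction from the max-cut semidefinite program (SDP).
\end{itemize}

\section{Background and related work}\label{sec:background}

\subsection{The tangent-constrained spectral LMO}
For a compact SVD $H=U\Sigma V^\top$, write $\Ortho(H)=UV^\top$. After scaling by the metric, the spectral LMO of~\cite{imuon} at a point of a manifold is
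\begin{equation}\label{eq:lmo}
\max\{\inner{Z}{H}: Z\in\cZ,\ \|Z\|_2\le 1\},
\end{equation}
where $\cZ$ is the scaled tangent space and $H$ is the scaled gradient. A maximum of several spectral norms is the spectral norm of a block-diagonal matrix, so product norms are also of this form.

\subsection{Known closed forms}
If $\cZ$ is SV-invariant or the orthogonal projection $P_\cZ$ is contractive, then $P_\cZ\Ortho(P_\cZ H)$ solves~\eqref{eq:lmo}~\cite{imuon}. This covers the symmetric positive-definite (SPD) and Grassmann manifolds, and the fixed-rank quotient with a product norm. A related rigidity question, about Frobenius projections that are nearest in every unitarily invariant norm, is studied in~\cite{noferini}. The Stiefel problem was posed in~\cite{modular} and solved in~\cite{skewon}. For the embedded fixed-rank manifold, \cite{imuon} reports knowing no closed form, and \cite{riemannion,loramuon} use approximations. None of the works on~\eqref{eq:lmo} gives a necessary condition for a closed form.

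\subsection{Matrix completion and algebraic lower bounds}
The Stiefel formula rests on the norm-preserving completion theorem of Parrott and of Davis, Kahan and Weinberger~\cite{parrott,dkw}. Its multi-step version is Arveson's distance formula~\cite{arveson}, and the positive half of our dichotomy follows directly from that formula. The new content is the converse. Its closest precedent is the determination by Johnson and Rodman~\cite{johnson} of the entry patterns for which contractive completion always succeeds. We allow arbitrary linear ties between blocks, and we rule out all finite algorithms rather than one completion scheme.

Galois theory has been used to exclude formulas in geometric optimization~\cite{bajaj}, and our model is a version of the computation trees of~\cite{bannister}. The algebraic degree of \emph{generic} SDPs is computed in~\cite{nrs}; that result does not apply to a prescribed structured problem such as~\eqref{eq:lmo}. Our proofs borrow three ideas: minimal pencils from the theory of matricial linear inequalities~\cite{hkm}, norm minimization along group orbits from Kempf and Ness~\cite{kempf}, and dual certificates in the form of Lindblad generators~\cite{lindblad}. The versions we need are proved in the appendices.

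\section{The dichotomy}\label{sec:dichotomy}

\subsection{Block-structured tangent spaces and closed forms}
An optimizer uses one formula at all widths. We therefore fix a block structure and let the block size grow.

\begin{definition}\label{def:template}
A \emph{template} is a nonempty list of matrices $T_1,\dots,T_g\in\RR^{p\times q}$ with signs $s_i\in\{\pm1\}$, such that the $T_i$ of each sign are linearly independent. Its space of width $k$ is
\[
\cZ_k=\Bigl\{\sum\nolimits_i T_i\otimes X_i:\ X_i\in\RR^{k\times k},\ X_i^\top=s_iX_i\Bigr\}.
\]
We write $h_k(H)$ for the value of~\eqref{eq:lmo} on $\cZ_k$. The \emph{coordinates} of $H$ are the matrices $H_i=s_iH_i^\top$ for which $\inner{Z}{H}=\sum_i\inner{X_i}{H_i}$ on $\cZ_k$.
\end{definition}

A free block is obtained by listing the same matrix with both signs. For example, the tangent space of $\St(2k,k)$ is, in an adapted basis, a skew block stacked on a free block.

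For a field $\KK\subset\RR$, let $\KK_n$ be the smallest subfield of $\CC$ that contains $\KK$, all radicals of its own elements, and all roots of polynomials of degree at most $n$ with coefficients in itself.

\begin{definition}\label{def:solvable}
A function $F$ on a real coordinate space is \emph{solvable of order $n$} if there is a countable field $\KK\subset\RR$ such that $F(x)\in\KK(x)_n$ for every input $x$.
\end{definition}

This notion is generous. Consider any terminating algorithm that uses fixed real constants, arithmetic, comparisons, radicals, and eigenvalue or singular value decompositions of order at most $n$, with eigenspaces computed by elimination. Its output is solvable of order $n$. The number of steps is unrestricted. Linear systems, QR factorizations and Cholesky factorizations of any size are free. An algorithm that finds a maximizer in~\eqref{eq:lmo} also finds the value, so it suffices to prove lower bounds for $h_k$.

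\subsection{Staircases and the main theorem}
Let $\cS\subseteq\Hom(C,R)$ be a space of maps between finite-dimensional complex Hilbert spaces. Subspaces $C'\subseteq C$ and $R'\subseteq R$ form a \emph{reducing pair} if $\xi C'\subseteq R'$ and $\xi^*R'\subseteq C'$ for all $\xi\in\cS$. The space is \emph{irreducible} if its only reducing pairs are $(0,0)$ and $(C,R)$. A reducing pair is \emph{norming} if restricting to it preserves the spectral norm on $\cS\otimes\CC^{k\times k}$ for every $k$. A \emph{reduced form} of $\cS$ is its restriction to a norming pair of least total dimension. In other words, we delete the diagonal blocks that are not needed to compute the norm.

A reduced form of a template means a reduced form of
\begin{equation}\label{eq:complex}
\operatorname{span}_\CC\{T_i\oplus s_iT_i^\top: i=1,\dots,g\}.
\end{equation}
The second summand records the symmetry constraints.

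\begin{definition}\label{def:stair}
Given Hilbert spaces $C_1\supseteq\dots\supseteq C_\ell$ and $R_1\subseteq\dots\subseteq R_\ell$, the associated \emph{staircase} is
\[
\Bigl\{\bigoplus\nolimits_{j=1}^\ell P_{R_j}E|_{C_j}:\ E\in\Hom(C_1,R_\ell)\Bigr\}.
\]
\end{definition}

An element of a staircase is a chain of overlapping submatrices of one matrix, each taller and narrower than the one before. Its norm is the largest of their spectral norms. A one-step staircase is a full matrix space. The Stiefel template gives a two-step staircase.

\begin{theorem}[Dichotomy]\label{thm:main}
Let $\cS$ be a reduced form of a template.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=0.35in]
\item Suppose $\cS$ is unitarily equivalent to a direct sum of staircases. Then there are real matrices $B_1,\dots,B_g$, independent of $k$, such that $\cB(H)=\sum_iB_i\otimes H_i$ satisfies $h_k(H)=\|\cB(H)\|_*$. With $\cB^*$ the adjoint of $\cB$, a maximizer in~\eqref{eq:lmo} is
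\[
Z^\star=\cB^*\bigl(\Ortho(\cB(H))\bigr).
\]
\item Otherwise there is $c>0$ such that, for all large $k$, the function $h_k$ is not solvable of any order $n\le2^{ck}$. If moreover the $T_i$ are rational, then for rational symmetric $G\in\RR^{N\times N}$ the max-cut SDP value~\cite{gw}
\[
\max\{\inner{G}{Y}:Y\succeq0,\ Y_{11}=\dots=Y_{NN}=1\}
\]
can be computed to within $2^{-b}$, in time polynomial in $b$ and the size of $G$, from one evaluation of $h_k$ with $k=O(N)$ to polynomially many bits.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} assembles the proof. In case (i) the function $h_k$ is solvable of order $O(k)$. Hence the alternative does not depend on the choice of reduced form, and no template requires an order between linear and exponential.

\subsection{An interpolation criterion}
The two cases are separated by one property. Consider the algebra
\[
\cE=\{a=(a_R,a_C)\in\End(R)\times\End(C):\ a_R\xi=\xi a_C\text{ for all }\xi\in\cS\}.
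\]
We suppress tensor factors equal to the identity. Call vectors $v_1,\dots,v_m\in R\otimes\CC^k$ and $w_1,\dots,w_m\in C\otimes\CC^k$ \emph{balanced} if
\begin{equation}\label{eq:balanced}
\inner{v_i}{a_Rv_j}=\inner{w_i}{a_Cw_j}\qquad\text{for all }a\in\cE\text{ and all }i,j.
\end{equation}
If some $\xi\in\cS\otimes\CC^{k\times k}$ satisfies $\xi w_i=v_i$ and $\xi^*v_i=w_i$ for all $i$, then the vectors are balanced, because $\inner{v_i}{a_R\xi w_j}=\inner{\xi^*v_i}{a_Cw_j}$.

\begin{definition}\label{def:interp}
The space $\cS$ has the \emph{interpolation property} if, for all $k,m$ and all balanced vectors, there is $\xi\in\cS\otimes\CC^{k\times k}$ with $\|\xi\|_2\le1$, $\xi w_i=v_i$ and $\xi^*v_i=w_i$ for all $i$.
\end{definition}

For a full matrix space this is the familiar fact that two lists of vectors with the same Gram matrix differ by a partial isometry.

\begin{proposition}[Rigidity]\label{prop:rigid}
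A reduced space with the interpolation property is unitarily equivalent to a direct sum of staircases.
\end{proposition}

We prove this in Appendix~\ref{app:rigid}. Section~\ref{sec:lower} treats the spaces that lack the property.

\section{Application of the dichotomy to matrix manifolds}\label{sec:manifolds}

Call a template \emph{irreducible} if $\operatorname{span}_\CC\{T_i\}$ is irreducible. After transposing we may assume $p\ge q$.

\begin{corollary}[All irreducible closed forms]\label{cor:irreducible}
An irreducible template with $p\ge q$ is in case \textup{(i)} of Theorem~\ref{thm:main} if and only if $\cZ_k=\RR^{pk\times qk}$ for all $k$, or there are $U_0\in\St(p,q)$ and $\sigma\in\{\pm1\}$ such that, for all $k$ and with $U=U_0\otimes I_k$,
\begin{equation}\label{eq:twin}
\cZ_k=\{Z:\ U^\top Z=\sigma Z^\top U\}.
\end{equation}
On a space of the form~\eqref{eq:twin}, for any $U$ with orthonormal columns, a maximizer is
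\begin{equation}\label{eq:twinformula}
Z^\star=\Ortho(HU^\top+\sigma UH^\top)\,U.
\end{equation}
\end{corollary}

See Appendix~\ref{app:irreducible} for the proof. The space~\eqref{eq:twin} has dimension
\begin{equation}\label{eq:dim}
(pq-q^2/2)\,k^2+\sigma qk/2,
\end{equation}
so a dimension count often shows that a template is hard. Irreducibility is also easy to check for spans of matrix units. Such a span is irreducible when the bipartite graph of its pattern is connected, since reducing pairs are then coordinate subspaces closed under adjacency.

\textbf{SPD, Grassmann and Stiefel manifolds.} The full space and the cases $p=q$ of~\eqref{eq:twin} are SV-invariant. They account for the Grassmann and SPD updates of~\cite{imuon} and for the orthogonal group. The case $p>q$, $\sigma=-1$ is the Stiefel formula of~\cite{skewon}. This leaves exactly one more irreducible family, namely $p>q$ with $\sigma=1$.

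\textbf{Symplectic Stiefel manifold.} That family occurs for the constraint $X^\top JX=J'$, where $J$ and $J'$ are standard symplectic matrices. A direction $\xi$ is tangent when $X^\top J\xi$ is symmetric. Measure it by $\|\xi(X^\top X)^{-1/2}\|_2$. The scaled tangent space is then~\eqref{eq:twin} with $\sigma=1$ and $U=J^\top X(X^\top X)^{-1/2}$, and the exact step is
\[
\xi^\star=\Ortho\bigl(\nabla f\,X^\top J+J^\top X\,\nabla f^\top\bigr)\,J^\top X.
\]

\textbf{Flag manifolds.} For flags with $\ell$ blocks of size $k$, the horizontal space consists of the skew matrices with zero diagonal blocks. For $\ell\ge3$ this template is irreducible and has dimension $\binom{\ell}{2}k^2$. Hence the closed form for the Grassmannian ($\ell=2$) extends to no longer flag of this kind.

\textbf{Masks, Cholesky factors and convolutions.} An irreducible template built only from free blocks has dimension proportional to $k^2$. By~\eqref{eq:dim} it is hard unless it is the full space. The LMO for a block mask splits over the connected components of the mask, so it has a closed form exactly when every component is a full rectangle. In particular, block-triangular matrices are hard. So are block-tridiagonal Toeplitz matrices with at least two block rows.

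\textbf{Embedded low-rank manifolds.} For rank $k$ and ambient dimensions at least $2k$, restrict the gradient to the leading $2k\times2k$ corner in adapted bases. The tangent spaces of the general and the positive semidefinite fixed-rank manifolds become
\[
\begin{bmatrix}A&B\\C&0\end{bmatrix}\qquad\text{and}\qquad
\begin{bmatrix}A&B^\top\\B&0\end{bmatrix},\ A=A^\top .
\]
Both templates are irreducible and fail the dimension test. The norm matters here. With the norm $\max\{\|[A,B]\|_2,\|[A;C]\|_2\}$ the first space is a two-step staircase, and by Parrott's theorem its exact step is $P_\cZ\Ortho(P_\cZ H)$. This is the Riemannion direction~\cite{riemannion}, in agreement with the quotient-norm interpretation in~\cite[Remark~3.3]{mcsd}.

\section{Lower bounds}\label{sec:lower}

All negative results come from one problem. For a partition $\pi$ of $\{1,\dots,N\}$ and a real symmetric $N\times N$ matrix $M$, let
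\[
\Phi_\pi(M)=\min\{\|D\|_F^2:\ D\text{ symmetric and block diagonal along }\pi,\ M+D\succeq0\}.
\]
Below, $\poly$ denotes polynomials that depend only on the template.

\begin{proposition}[Common obstruction]\label{prop:limit}
Suppose a reduced form of the template lacks the interpolation property. Then there is an integer $d$ with the following property. For every $N$ and $\pi$ there are a scalar $a$ and a matrix $H$, both rational functions of $(M,t,\varepsilon)$, such that
\[
\bigl|\Phi_\pi(M)-a-h_{4dN}(H)\bigr|\le\frac{\poly(N,\|M\|_2)}{t}+\poly(N,\|M\|_2,t^N)\sqrt\varepsilon
\]
whenever $t\ge1$ and $0<\varepsilon\le1/\poly(N,\|M\|_2,t^N)$. If the $T_i$ are rational, then $a$ and $H$ can be evaluated to any given number of bits in polynomial time.
\end{proposition}

The proof, in Appendix~\ref{app:limit}, expands the LMO to second order at a point where interpolation is about to fail. The primal and dual solutions at such a point need not be unique, and we make no nondegeneracy assumption. The key identity~\eqref{eq:gram} shows that the second-order term does not depend on which solutions are chosen.

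\begin{proposition}[Galois bound]\label{prop:galois}
Let $r\ge2$ and let $\pi$ have two parts, of sizes $1$ and $2r$. If $\Phi_\pi$ is solvable of order $n$, then $n\ge\binom{2r}{r}$.
\end{proposition}

This is proved in Appendix~\ref{app:galois}. Solvability passes to semialgebraic limits (Lemma~\ref{lem:puiseux}), so the two propositions give the exponential bound. Taking $\pi$ to consist of singletons gives the max-cut reduction.

\begin{remark}[Generic gradients]
The bound also applies to formulas that are valid only outside a proper algebraic set of gradients. Every gradient is a limit along a line with rational direction that is not contained in this set, and Lemma~\ref{lem:puiseux} applies along that line.
\end{remark}

\section{Conclusion}
For block-structured tangent spaces, an exact Muon step is either one polar factor or has no finite formula of subexponential order. The first case is characterized by staircases. This turns the search for closed forms into a design rule. An exact single-step spectral optimizer needs a metric and a product norm that make the tangent space a sum of staircases. Any other block-structured choice calls for an iterative or approximate solver. Appendix~\ref{app:limitations} describes the scope of these statements.

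\appendix

\section{Limitations}\label{app:limitations}
The lower bounds concern exact and high-precision solutions. They do not exclude constant-factor approximations, which suffice for many convergence guarantees. The constant $c$ depends on the template. Definition~\ref{def:solvable} does not include transcendental functions. Templates do not describe constraints on traces or on individual entries, so the oblique manifold and the spectral sphere are not covered. We treat only the spectral norm and maxima of spectral norms.

\section{Top Singular Vectors of Matrix Pencils}\label{app:pencil}

Complex inner products are conjugate-linear in the first argument.

\subsection{Passing to complex variables}
The generators in~\eqref{eq:complex} are linearly independent. Their restrictions $\xi_1,\dots,\xi_g$ therefore form a basis of the reduced form $\cS$. For complex $k\times k$ matrices $G_i$ put
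\[
\hat h_k(G)=\max\Bigl\{\re\sum\nolimits_i\tr(G_i^*Y_i):\ Y_i\in\CC^{k\times k},\ \Bigl\|\sum\nolimits_i\xi_i\otimes Y_i\Bigr\|_2\le1\Bigr\}.
\]

\begin{lemma}\label{lem:complex}
We have $h_k(H)=\hat h_k(H_1,\dots,H_g)$. Conversely, $\hat h_k(G)=h_{4k}(H)$ for a matrix $H$ that is real-linear in $G$.
\end{lemma}
\begin{proof}
The norm in the constraint is the larger of $\|\sum T_i\otimes Y_i\|_2$ and $\|\sum T_i\otimes s_iY_i^\top\|_2$. Complex conjugation and the map $Y_i\mapsto s_iY_i^\top$ preserve this norm. When $G_i=H_i$ they also preserve the objective. Averaging gives a real maximizer with $Y_i^\top=s_iY_i$, which proves the first claim.

For the second, let $G^\RR$ be the real $2k\times2k$ form of a complex matrix $G$. Choose $H$ with coordinates
\[
H_i=\frac14\begin{bmatrix}0&G_i^\RR\\ s_i(G_i^\RR)^\top&0\end{bmatrix}.
\]
Average a maximizer over conjugation by $\diag(I,-I)$ followed by negation, and over conjugation by $(\mathrm iI)^\RR\oplus(\mathrm iI)^\RR$. The result has the form $X_i=\bigl[\begin{smallmatrix}0&Y_i^\RR\\ s_i(Y_i^\RR)^\top&0\end{smallmatrix}\bigr]$. For such $X_i$ the norm and the objective are those in the definition of $\hat h_k(G)$.
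\end{proof}

\subsection{The Hermitian pencil}
Let $\cS\ne0$ be any reduced space, with basis $\xi_1,\dots,\xi_g$, and let $m\ge1$. Being reduced, $\cS$ has no common kernel, and its ranges span $R$. Put $\cH=\CC^m\otimes(R\oplus C)$ and $d=\dim\cH$. For a tuple $X$ of $2g$ Hermitian $k\times k$ matrices, set $\xi=\sum_j\xi_j\otimes(X_j+\mathrm iX_{g+j})$ and
\[
A(X)=I_m\otimes\begin{bmatrix}0&\xi\\ \xi^*&0\end{bmatrix}=\sum_{i=1}^{2g}A_i\otimes X_i,\qquad L(X)=I-A(X).
\]
The $A_i$ are linearly independent Hermitian operators on $\cH$. They anticommute with $I_m\otimes(I_R\oplus-I_C)$. Let $\cD_k=\{X:L(X)\succeq0\}$. This is the set where $\|\xi\|_2\le1$, and $\|L(X)\|_2\le2$ on it.

A vector $y\in\cH\otimes\CC^k$ is a list $(v_i,w_i)_{i\le m}$. The equation $L(X)y=0$ says that $\xi w_i=v_i$ and $\xi^*v_i=w_i$ for all $i$. Let $\cA'$ be the commutant of the $A_i$.

\begin{lemma}\label{lem:kernel}
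Let $b\in\End(\cH)$ map $\ker L(X)$ into itself for every $k$ and every $X\in\cD_k$. Then $b\in\cA'$.
\end{lemma}
\begin{proof}
By treating the $m\times m$ blocks of $b$ separately, we may assume $m=1$. For a word $\omega=i_1\cdots i_n$ write $A_\omega=A_{i_1}\cdots A_{i_n}$. Fix $\ell$ such that the words of length at most $\ell$ span the algebra generated by the $A_i$. The subspace
\[
\cH_b=\{u:\ bA_\omega u=A_\omega bu\text{ for all words }\omega\}
\]
is invariant under this algebra. The algebra contains $\sum_j\xi_j\xi_j^*\oplus0$, and hence the projection onto $R$. So $\cH_b$ is the sum of a reducing pair. By minimality of $\cS$, it suffices to show that this pair is norming.

Let $\lambda_{\max}(A(X))=1$. Take orthonormal vectors $e_\omega$ for $|\omega|\le\ell$. Let $S_ie_\omega=e_{i\omega}$, with the value $0$ if $|\omega|=\ell$, and put
\[
X_i^\varepsilon=X_i\otimes e_\emptyset e_\emptyset^*+\varepsilon I\otimes(S_i+S_i^*).
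\]
The top eigenvalue $\lambda_\varepsilon$ of $A(X^\varepsilon)$ tends to $1$ as $\varepsilon\to0$. Write a top eigenvector as $y=\sum_\omega\varepsilon^{|\omega|}y_\omega\otimes e_\omega$. Then
\[
\lambda_\varepsilon y_{i\omega}=A_iy_\omega+\varepsilon^2\sum\nolimits_jA_jy_{ji\omega}.
\]
At $\varepsilon=0$ this system is unitriangular. Hence $y_\omega=(A_\omega+o(1))y_\emptyset$, with an error operator that does not depend on the eigenvector.

The vector $by$ is also in the top eigenspace, by the hypothesis applied to $X^\varepsilon/\lambda_\varepsilon$. Normalize $\|y_\emptyset\|=1$ and pass to a limit point $u$ of $y_\emptyset$. Then $A(X)u=u$ and $bA_\omega u=A_\omega bu$ for $|\omega|\le\ell$. Thus $u\in\cH_b\otimes\CC^k$, and the pair is norming.
\end{proof}

\subsection{The cone of attainable Gram data}
Call a map $Y:\CC^N\to\cH\otimes\CC^k$ \emph{attained} if $L(X)Y=0$ for some $X\in\cD_k$. Its \emph{Gram data} is the map $\rho_Y(a)=Y^*aY$ on $\End(\cH)$.

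Being attained depends only on $\rho_Y$. Indeed, if $\rho_Y=\rho_{Y'}$, then $Y'=(I\otimes V)Y$ for a partial isometry $V$. If $X'$ attains $Y'$, then $X=V^*X'V$ is feasible and
\begin{equation}\label{eq:transfer}
(bY)^*L(X)\,bY=(bY')^*L(X')\,bY'\qquad\text{for all }b\in\End(\cH).
\end{equation}

Let $\cR_N$ be the set of Gram data of attained maps, over all $k$, and put $\cR=\cR_1$. Direct sums show that $\cR_N$ is a convex cone. It contains $\rho(\cdot)\,cc^*$ for all $\rho\in\cR$ and $c\in\CC^N$. Define
\[
\cN=\{z+z^*:\ z\in\End(\cH),\ z^*A_i+A_iz=0\text{ for all }i\},
\]
and let $\cN^\perp$ be the real space of Hermitian functionals that vanish on $\cN$.

Separating the terms in $\xi$ and $\xi^*$ shows that the solutions $z$ are exactly the operators $a_R^*\oplus(-a_C)$ with $a\in\CC^{m\times m}\otimes\cE$. Hence a vector $y$ is balanced if and only if $\rho_y\in\cN^\perp$. Every positive functional equals $\rho_y$ for some $y\in\cH\otimes\CC^d$. Therefore:
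\begin{equation}\label{eq:interp}
\text{interpolation holds for lists of length $m$}\iff\cR=\{\rho\in\cN^\perp:\rho\ge0\}.
\end{equation}
A positive functional is \emph{faithful} if $\rho(b^*b)>0$ for all $b\ne0$.

\begin{lemma}\label{lem:cone}
The cone $\cR$ is closed and has nonempty interior in $\cN^\perp$. Moreover:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=0.35in]
\item If $\rho_y$ is an interior point of $\cR$, then it is faithful, and $y$ is attained by an $X$ for which $L(X)by=0$ implies $b\in\cA'$.
\item If $W$ is Hermitian and $\rho(W)\ge0$ for all $\rho\in\cR$, then there are $z,b_1,\dots,b_{d^2}\in\End(\cH)$ such that
\begin{equation}\label{eq:lindblad}
W=z^*L(X)+L(X)z+\sum\nolimits_l b_l^*L(X)b_l\qquad\text{for all }X.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: A semidefinite description.} To Hermitian functionals $(\rho,\rho_1,\dots,\rho_{2g})$ associate the form
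\[
Q(b,c)=\rho(b^*c)-\sum\nolimits_i\rho_i(b^*A_ic)\qquad\text{on }\End(\cH).
\]
A pair $(X,y)$ gives such a tuple through $\rho=\rho_y$ and $\rho_i(a)=\inner{y}{(a\otimes X_i)y}$. In that case $Q(b,c)=\inner{by}{L(X)cy}$.

Conversely, every tuple with $Q\succeq0$ comes from a pair with $X\in\cD_d$. To see this, let $\Omega=\sum_je_j\otimes e_j\in\cH\otimes\CC^d$. Write $\rho(a)=\inner{\Omega}{(a\otimes M)\Omega}$ and $\rho_i(a)=\inner{\Omega}{(a\otimes M_i)\Omega}$. Then $Q\succeq0$ means $I\otimes M-\sum A_i\otimes M_i\succeq0$. By anticommutation the same holds with a plus sign. So $M\succeq0$, and $\ker M\subseteq\ker M_i$ because the $A_i$ are independent. Take $y=(I\otimes M^{1/2})\Omega$ and $X_i=M^{-1/2}M_iM^{-1/2}$, using the pseudoinverse.

Let $\mathcal F$ be the space of tuples with $Q(\cdot,I)=0$, and let $\mathcal C\subseteq\mathcal F$ be the cone where $Q\succeq0$. We have shown that $\cR$ is the projection of $\mathcal C$ to the first coordinate. It is closed because $\cD_d$ is compact.

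\emph{Step 2: Strict feasibility.} For $b\in\cA'$ we have $Q(c,b)=Q(b^*c,I)=0$ on $\mathcal F$. At a relative interior point of $\mathcal C$, the null space of $Q$ is the intersection of the null spaces over all of $\mathcal C$. By Lemma~\ref{lem:kernel} this intersection is $\cA'$. So $Q$ is positive definite on $\End(\cH)/\cA'$ at such a point.

The corresponding $\rho$ is faithful. Otherwise $\rho(uu^*)=0$ for some $u\ne0$. Then $u'u^*\in\cA'$ for every $u'$, which would make every $A_i$ scalar. The relative interior of $\cR$ is the image of that of $\mathcal C$. Together with~\eqref{eq:transfer}, this proves (a) for relative interior points.

\emph{Step 3: Duality.} Let $W$ be as in (b). By Step 2 and semidefinite duality, $\rho(W)=\sum_lQ(b_l,b_l)$ on $\mathcal F$ for suitable $b_l$. On the space of all tuples, the difference of the two sides is therefore $2\re Q(z,I)$ for some $z$. Evaluating at arbitrary pairs $(X,y)$ gives~\eqref{eq:lindblad}.

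Finally, suppose $W$ vanishes on $\cR$. Then Step 2 forces $b_l\in\cA'$. Replacing $z$ by $z+\frac12\sum b_l^*b_l$ removes the $b_l$ from~\eqref{eq:lindblad}, and so $W\in\cN$. Hence $\cR$ spans $\cN^\perp$.
\end{proof}

\section{Proofs of Main Results}

\subsection{Proof of Proposition~\ref{prop:rigid}}\label{app:rigid}

Split $(C,R)$ into irreducible reducing pairs $(C_j,R_j)$, which we call blocks. No two blocks are unitarily equivalent, since $\cS$ is reduced. The block projections belong to $\cE$. Hence $\cE=\bigoplus\cE_{ij}$, where $a\in\cE_{ij}$ has $a_R:R_j\to R_i$ and $a_C:C_j\to C_i$.

Let $(v_l,w_l)$ be balanced vectors, with interpolating contraction $\xi$, and let $a_l\in\cE$. Then $\xi a_{l,C}w_l=a_{l,R}v_l$ and $\xi^*a_{l,R}^*v_l=a_{l,C}^*w_l$. Therefore
\begin{equation}\label{eq:ineq}
\Bigl\|\sum\nolimits_la_{l,R}v_l\Bigr\|\le\Bigl\|\sum\nolimits_la_{l,C}w_l\Bigr\|,\qquad
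\Bigl\|\sum\nolimits_la_{l,C}^*w_l\Bigr\|\le\Bigl\|\sum\nolimits_la_{l,R}^*v_l\Bigr\|.
\end{equation}

\emph{Step 1: The algebra determines the space.} We claim that $\cS$ equals
\[
\cS''=\{\eta\in\Hom(C,R):\ a_R\eta=\eta a_C\text{ for all }a\in\cE\}.
\]
Otherwise take $0\ne G\in\cS''$ orthogonal to $\cS$. Let $\eta$ maximize $\re\inner{G}{\cdot}$ over the unit ball of $\cS''$, with value $\mu>0$. By Hahn--Banach this functional is represented on $\cS''$ by a matrix of nuclear norm $\mu$, with compact SVD $\sum\sigma_lv_lw_l^*$. Optimality gives $\eta w_l=v_l$ and $\eta^*v_l=w_l$, so these vectors are balanced. An interpolating $\xi\in\cS$ then has $\re\inner{G}{\xi}=\sum\sigma_l=\mu$. This contradicts $G\perp\cS$.

\emph{Step 2: The algebra $\cE_{jj}$ has no nontrivial idempotent.} For vectors supported in block $j$, condition~\eqref{eq:balanced} involves only $\cE_{jj}$. So each block has the interpolation property. In Steps 2 and 3 we may therefore assume that $\cS$ is irreducible. We use Appendix~\ref{app:pencil} with $m=1$, so that $\cA'=\CC I$. Note that each of $a_R$ and $a_C$ determines $a\in\cE$.

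The group $\cE^\times$ of invertible elements acts on vectors $y=(v,w)$ by
\[
a\cdot y=\bigl((a_R^*)^{-1}v,\ a_Cw\bigr).
\]
This action preserves $\inner{y}{A(X)y}=2\re\inner{v}{\xi w}$. Fix $y$ with $\rho_y$ faithful and put $f(a)=\|a\cdot y\|^2$. A bound on $f(a)$ bounds both $a$ and $a^{-1}$, so $f$ has compact sublevel sets. Differentiating along $e^{tb}a$, $b\in\cE$, shows that $a$ is a critical point exactly when $a\cdot y$ is balanced.

Let $a$ be critical and put $y'=a\cdot y$. The functional $\rho_{y'}$ is faithful, so it is interior to $\cR$ by~\eqref{eq:interp}. Take $X$ from Lemma~\ref{lem:cone}(a). For every $b\in\cE^\times$,
\[
f(ba)-f(a)=\inner{b\cdot y'}{L(X)\,(b\cdot y')}\ge0.
\]
Equality holds only if $(b_R^*)^{-1}\oplus b_C$ is scalar, that is, only if $b$ is a scalar of modulus one. So all critical points are global minima, and they form a single circle. After replacing $y$ by $y'$, this is the circle of unit scalars.

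The negative gradient flow of $f$ moves any loop in $\cE^\times$ into an arbitrarily small neighborhood of that circle. Hence the winding number of $\det a_C$ along any loop is a multiple of $\dim C$. For an idempotent $e$, the loop $\theta\mapsto\exp(\mathrm i\theta)e+(1-e)$ has winding number $\operatorname{rank}e_C$. Thus $e=0$ or $e=1$.

\emph{Step 3: We have $\cE_{jj}=\CC$.} A finite-dimensional complex algebra without nontrivial idempotents has the form $\CC1\oplus\mathfrak r$ with $\mathfrak r$ a nilpotent ideal. Choose a unit vector $w\in C$ annihilated by $\mathfrak r$. For every unit vector $v\in R$ orthogonal to $\mathfrak rR$, the pair $(v,w)$ is balanced. By~\eqref{eq:ineq}, $\mathfrak rv=0$. It follows that $\mathfrak rR=\mathfrak r^2R$. Nilpotency gives $\mathfrak rR=0$, and so $\mathfrak r=0$.

\emph{Step 4: Maps between blocks.} By Step 3, any two unit vectors $v\in R_j$ and $w\in C_j$ are balanced. For $a\in\cE_{ij}$, apply the first inequality of~\eqref{eq:ineq} in block $j$ and the second in block $i$:
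\[
\|a_R\|_2\le\min_{\|w\|=1}\|a_Cw\|\le\|a_C\|_2\le\min_{\|v\|=1}\|a_R^*v\|\le\|a_R\|_2.
\]
So $a_C$ and $a_R^*$ are isometries multiplied by the same number. By polarization there is an inner product on $\cE_{ij}$ with $a_C^*b_C=\inner abI$ and $b_Ra_R^*=\inner abI$.

Suppose $a,b\in\cE_{ij}$ are orthonormal. Take a unit vector $x\in R_i\otimes\CC^2$ and put $v_1=a_R^*x$ and $v_2=b_R^*x$. These two vectors are orthonormal, so they are balanced with any orthonormal $w_1,w_2\in C_j\otimes\CC^2$. The first inequality of~\eqref{eq:ineq} gives $2\le\sqrt2$. Hence $\dim\cE_{ij}\le1$.

\emph{Step 5: The blocks form chains.} Write $i\preceq j$ if $\cE_{ij}\ne0$. This relation is transitive because isometries compose. It is antisymmetric because isometries in both directions would make the two blocks unitarily equivalent.

Suppose $i$ and $l$ are incomparable. Then unit vectors $(v_1,w_1)$ in block $i$ and $(v_2,w_2)$ in block $l$ always form a balanced list. Assume $i\preceq j$ and $l\preceq j$, with elements $a\in\cE_{ij}$ and $b\in\cE_{lj}$ of norm one. Take a unit vector $x\in C_j\otimes\CC^2$ and put $w_1=a_Cx$ and $w_2=b_Cx$. Take unit vectors $v_1\in R_i\otimes e_1$ and $v_2\in R_l\otimes e_2$. The second inequality of~\eqref{eq:ineq} gives $2\le\sqrt2$.

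So incomparable blocks have no common upper bound. The same argument with rows and columns exchanged shows that they have no common lower bound. Comparability is therefore transitive, and the blocks form disjoint chains.

Along a chain $1\prec\dots\prec\ell$, use the isometries of Step 4 to identify $C_{j+1}\subseteq C_j$ and $R_j\subseteq R_{j+1}$. These links and the block projections generate $\cE$. By Step 1, $\cS$ consists of all block-diagonal maps $\bigoplus\eta_j$ that satisfy $P_{R_j}\eta_{j+1}=\eta_j|_{C_{j+1}}$ along each chain. These equations say that the rectangles $\eta_j$ agree on their overlaps. Equivalently, they are submatrices of one matrix $E$. Thus each chain contributes a staircase. \qed

\subsection{Proof of Proposition~\ref{prop:limit}}\label{app:limit}

Choose $m$ for which interpolation fails, and use the notation of Appendix~\ref{app:pencil}. The objects chosen in Steps 1 and 2 do not depend on $N$.

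\emph{Step 1: A boundary point.} By~\eqref{eq:interp}, some positive functional in $\cN^\perp$ lies outside $\cR$. The segment joining it to an interior point of $\cR$ crosses the boundary at a faithful functional. Take an interior point close to that crossing, and let $\rho_0$ be a boundary point nearest to it. Then $\rho_0$ is faithful and lies on a ball contained in $\cR$.

Let the Hermitian matrix $W_0\notin\cN$ support $\cR$ at $\rho_0$, so that $\rho(W_0)\ge0$ on $\cR$ and $\rho_0(W_0)=0$. Choose a basis $\nu_0,\dots,\nu_J$ of $\cN^\perp$ with $\nu_j(W_0)=\delta_{j0}$. For $\tau=\sum\nu_j(\cdot)\Lambda_j$ with Hermitian $N\times N$ matrices $\Lambda_j$, put $\|\tau\|=\max_j\|\Lambda_j\|_2$. We claim that for some constant $\kappa$ and all $N$,
\begin{equation}\label{eq:ball}
\tau(W_0)\succeq\kappa\|\tau\|^2I\quad\Longrightarrow\quad\rho_0(\cdot)I+\tau\in\cR_N.
\end{equation}

For $N=1$ this holds with some constant $\kappa_1$, because of the inscribed ball. In general let $\eta=\lambda_{\min}(\Lambda_0)$. Then $\tau$ is the average of the $J+1$ maps
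\[
\nu_0(\cdot)\bigl((J+1)\Lambda_0-J\eta I\bigr)\qquad\text{and}\qquad(J+1)\nu_j(\cdot)\Lambda_j+\eta\nu_0(\cdot)I\quad(1\le j\le J).
\]
Each is diagonal in some orthonormal basis of $\CC^N$. Its diagonal entries $\sigma$ satisfy $\sigma(W_0)\ge\eta$ and $\|\sigma\|\le(J+1)\|\tau\|$. So~\eqref{eq:ball} holds with $\kappa=(J+1)^2\kappa_1$, by the case $N=1$ and convexity.

\emph{Step 2: Fixed data at the boundary point.} Write $\rho_0=\rho_y$ with $y\in\cH\otimes\CC^d$, attained by $X^0\in\cD_d$. Let $W_1,\dots,W_\ell$ be a basis of $\cN$. By Lemma~\ref{lem:cone}(b) and the definition of $\cN$, there are $z_j$ and $b_l$ such that, for every $L=L(X)$,
\begin{equation}\label{eq:ids}
W_j=z_j^*L+Lz_j+\delta_{j0}\sum\nolimits_lb_l^*Lb_l,\qquad 0\le j\le\ell.
\end{equation}
All $\inner{y}{W_jy}$ vanish. Since $\rho_0$ is faithful, the vectors $W_jy$ are linearly independent over $\CC$. Choose $u_0,\dots,u_\ell$ with $\inner{W_iy}{u_j}=\delta_{ij}/2$, and define
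\[
\Sigma_{ij}=\inner{z_iy}{W_jy}.
\]
For $L=L(X^0)$, identity~\eqref{eq:ids} with $j=0$ gives $Lb_ly=0$. Then~\eqref{eq:ids} gives $Lz_jy=W_jy$ for all $j$. Hence $\Sigma$ is the Gram matrix of the linearly independent vectors $L^{1/2}z_jy$, and $\Sigma\succ0$.

\emph{Step 3: The perturbed problem.} Let $\Delta$ be a Hermitian $N\times N$ matrix and let $P=\diag(p_i)\succeq I$. Define maps $\CC^N\to\cH\otimes\CC^{dN}$ by
\[
Y_0=y\otimes I_N,\qquad Y_\varepsilon=Y_0-\varepsilon u_0\otimes\Delta,
\]
and put
\begin{equation}\label{eq:gamma}
\gamma_\varepsilon=\min_{X\in\cD_{dN}}\tr\bigl(PY_\varepsilon^*L(X)Y_\varepsilon\bigr)=\tr(PY_\varepsilon^*Y_\varepsilon)-\hat h_{dN}(G).
\end{equation}
Here $G$ is linear in $Y_\varepsilon PY_\varepsilon^*$. For a block column $B=(B_0,\dots,B_\ell)$ of complex $N\times N$ matrices, on which $\Sigma$ acts blockwise, define
\[
\Theta(\Delta)=\min\bigl\{\tr(PB^*\Sigma^{-1}B):\ B_0+B_0^*\preceq-\Delta,\ \ B_j+B_j^*=0\text{ for }j\ge1\bigr\}.
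\]
Let $O_*$ hide factors polynomial in $N$, $\|\Delta\|_2$ and $\|P\|_2$. We take $\varepsilon$ smaller than the reciprocal of a large enough such polynomial. We will show that
\begin{equation}\label{eq:expansion}
\varepsilon^{-2}\gamma_\varepsilon=\Theta(\Delta)+O_*(\sqrt\varepsilon).
\end{equation}

Both bounds use the following observation. Let $X\in\cD_{dN}$ and $L=L(X)$, and suppose $L^{1/2}Y_0=O_*(\varepsilon)$. Since $Y_0^*W_0Y_0=0$, identity~\eqref{eq:ids} gives $L^{1/2}b_lY_0=O_*(\sqrt\varepsilon)$. Using~\eqref{eq:ids} again, $Lz_jY_0=W_jY_0+O_*(\sqrt\varepsilon)$. So the block row $F$ with blocks $F_j=L^{1/2}z_jY_0$ satisfies
\begin{equation}\label{eq:gram}
F^*F=\Sigma\otimes I_N+O_*(\sqrt\varepsilon).
\end{equation}
The leading term is the same for every such $X$.

\emph{Step 4: Lower bound in~\eqref{eq:expansion}.} Let $X$ be optimal in~\eqref{eq:gamma} and put $E=L^{1/2}Y_\varepsilon/\varepsilon$. Comparison with $X^0\otimes I_N$ gives $E=O_*(1)$, so~\eqref{eq:gram} applies. Put $B=F^*E$.

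By the choice of $u_0$, we have $Y_\varepsilon^*W_jY_\varepsilon=-\varepsilon\delta_{j0}\Delta+O_*(\varepsilon^2)$. Substituting~\eqref{eq:ids} and dropping its positive semidefinite term gives
\[
B_0+B_0^*\preceq-\Delta+O_*(\varepsilon)I,\qquad B_j+B_j^*=O_*(\varepsilon)\quad(j\ge1).
\]
So $B$ is within $O_*(\varepsilon)$ of a feasible point for $\Theta(\Delta)$. Projecting $E$ onto the range of $F$ gives $E^*E\succeq B^*(F^*F)^{-1}B$. Therefore $\varepsilon^{-2}\gamma_\varepsilon=\tr(PE^*E)\ge\Theta(\Delta)-O_*(\sqrt\varepsilon)$.

\emph{Step 5: Upper bound in~\eqref{eq:expansion}.} Take an optimal $B$ for $\Theta(\Delta)$, which is $O_*(1)$, and subtract $\sqrt\varepsilon I$ from $B_0$. For Hermitian matrices $\Gamma_1,\dots,\Gamma_\ell$ put
\[
Y'=Y_\varepsilon-\varepsilon\sum_{j=0}^\ell z_jy\otimes(\Sigma^{-1}B)_j+\sum_{j=1}^\ell u_j\otimes\Gamma_j.
\]
With $\Gamma_0=0$, the identity $\inner{W_iy}{z_jy}=\Sigma_{ij}$ gives
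\[
Y'^*W_jY'=-\varepsilon(\delta_{j0}\Delta+B_j+B_j^*)+\Gamma_j+(Y'-Y_0)^*W_j(Y'-Y_0).
\]
For $j\ge1$ the first term vanishes. The contraction mapping theorem gives $\Gamma_j=O_*(\varepsilon^2)$ for which $Y'^*W_jY'=0$ for all $j\ge1$.

Now $\tau=\rho_{Y'}-\rho_0(\cdot)I$ vanishes on $\cN$ and has norm $O_*(\varepsilon)$. It also satisfies $\tau(W_0)\succeq(2\varepsilon^{3/2}-O_*(\varepsilon^2))I$. By~\eqref{eq:ball}, $Y'$ is attained by some $X\in\cD_{dN}$. For this $X$ we have $L^{1/2}Y_0=O_*(\varepsilon)$ and
\[
L^{1/2}Y_\varepsilon=L^{1/2}(Y_\varepsilon-Y')=\varepsilon F\Sigma^{-1}B+O_*(\varepsilon^2).
\]
By~\eqref{eq:gram}, $\varepsilon^{-2}\gamma_\varepsilon\le\Theta(\Delta)+O_*(\sqrt\varepsilon)$. This proves~\eqref{eq:expansion}.

\emph{Step 6: Evaluating $\Theta$.} Fix $Z=-(B_0+B_0^*)$ and minimize over the remaining freedom in $B$. Let $\beta_{ij}\in\CC^{\ell+1}$ collect the $(i,j)$ entries of $B_0,\dots,B_\ell$. The objective is $\sum_{i,j}p_j\beta_{ij}^*\Sigma^{-1}\beta_{ij}$, and the constraints are $\beta_{ij}+\overline{\beta_{ji}}=-Z_{ij}e_0$. These are separate least-squares problems, one for each pair $\{i,j\}$. Solving them gives
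\[
\Theta(\Delta)=\min_{Z\succeq\Delta}\sum_{i,j}\omega_{ij}|Z_{ij}|^2,\qquad
\omega_{ij}=\tfrac12\Bigl[\bigl(\overline\Sigma/p_i+\Sigma/p_j\bigr)^{-1}\Bigr]_{00}.
\]
The weights are positive and symmetric. There are constants $c_1,c_2>0$ such that $\omega_{ij}=c_1p_i$ when $p_i=p_j$, and $\omega_{ij}\le c_2\min(p_i,p_j)$ always.

\emph{Step 7: Separating the scales.} Put $p_i=t^{4s}$ when $i$ lies in the $s$-th part of $\pi$. Set
\[
\Delta_{ij}=(p_ip_j)^{1/4}M_{ij}/\omega_{ij},\qquad\mu_{ij}=c_1(p_ip_j)^{1/2}/\omega_{ij}.
\]
Then $\mu_{ij}=1$ within a part, and $\mu_{ij}\ge c_1t^2/c_2$ between different parts. Apply Lagrange duality with the multiplier $2(p_ip_j)^{1/4}\Lambda_{ij}$, where $\Lambda\succeq0$. This gives
\begin{equation}\label{eq:dual}
c_1\Theta(\Delta)=\sum_{i,j}\mu_{ij}M_{ij}^2-\Phi^t,\qquad
\Phi^t=\min_{\Lambda\succeq0}\sum_{i,j}\mu_{ij}|\Lambda_{ij}-M_{ij}|^2.
\end{equation}

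The minimizer $\Lambda$ is real, and $\Phi^t\le\Phi_\pi(M)\le N\|M\|_2^2$. Split $\Lambda-M=D+D'$ into its block-diagonal part and the rest. Then $\|D'\|_F^2\le c_2\Phi^t/(c_1t^2)$, and $D+\|D'\|_2I$ is feasible for $\Phi_\pi(M)$. Hence
\[
0\le\Phi_\pi(M)-\Phi^t\le\poly(N,\|M\|_2)/t.
\]
Combine this with~\eqref{eq:gamma}, \eqref{eq:expansion}, \eqref{eq:dual} and Lemma~\ref{lem:complex}. We obtain the stated estimate with
\[
a=\sum\nolimits_{i,j}\mu_{ij}M_{ij}^2-c_1\varepsilon^{-2}\tr(PY_\varepsilon^*Y_\varepsilon),\qquad h_{4dN}(H)=\hat h_{dN}(c_1\varepsilon^{-2}G).
\]

If the $T_i$ are rational, the irreducible blocks of~\eqref{eq:complex} can be chosen with algebraic entries. The requirements in Steps 1 and 2 are then semialgebraic over the real algebraic numbers. By the Tarski--Seidenberg principle~\cite{bcr}, the fixed data $y$, $u_0$ and $\Sigma$ can be chosen algebraic. The formulas for $a$ and $H$ can then be evaluated to any given number of bits in polynomial time. \qed

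\subsection{Proof of Proposition~\ref{prop:galois}}\label{app:galois}

The extension $\KK_n/\KK$ is normal. In the Galois group of each finite Galois subextension, every composition factor is cyclic or has order at most $n!$. Both facts follow by adjoining roots one polynomial at a time, together with the roots of all conjugate polynomials.

\begin{lemma}[Limits]\label{lem:puiseux}
Let $\KK\subset\RR$ be countable, and let $f:(0,\varepsilon_0)\to\RR$ be semialgebraic with parameters in $\KK$. Suppose $f(\varepsilon)\in\KK(\varepsilon)_n$ for all $\varepsilon$, and $f$ has a finite limit at $0$. Then the limit lies in $\KK_n$.
\end{lemma}
\begin{proof}
Near $0$, the function $f$ is a convergent Puiseux series and a root of an irreducible polynomial $\chi(\varepsilon,\cdot)$ over $\KK(\varepsilon)$~\cite{bcr}. Take a small $\varepsilon_1$ that is transcendental over $\KK$. Then $\chi(\varepsilon_1,\cdot)$ is irreducible over $\KK(\varepsilon_1)$ and has a root in $\KK(\varepsilon_1)_n$, so it splits there. Since $\KK(\varepsilon_1)\cong\KK(\varepsilon)$, the polynomial $\chi$ splits over every extension of $\KK(\varepsilon)$ that contains all radicals of its elements and all roots of its polynomials of degree at most $n$.

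The field of Puiseux series over $\KK_n$ is such an extension. For radicals this follows from the binomial series. For a polynomial of degree at most $n$, the Newton--Puiseux algorithm finds each coefficient of a root by solving an equation of degree at most $n$. So all coefficients of $f$ lie in $\KK_n$, and in particular the constant one does.
\end{proof}

We also use the uniform position theorem~\cite[Ch.~III, \S1]{acgh}. It states that, for an irreducible complex plane curve of degree $\delta$, the monodromy group of its intersection with a general line is the symmetric group $S_\delta$.

\emph{Step 1: A scalar problem.} Let $e\in\RR^{2r}$ have nonzero entries. Let $\lambda_1,\dots,\lambda_{2r}$ be distinct, with $r$ of them positive and $r$ negative. For $\alpha\in\RR$ and $\beta>0$ put
\[
M=\begin{bmatrix}\alpha&\sqrt\beta\,e^\top\\ \sqrt\beta\,e&-\diag(\lambda)\end{bmatrix}.
\]
Write the top left entry of $M+D$ as $\beta\zeta$ and take a Schur complement. With $(\cdot)_+$ the positive part of a symmetric matrix, we get
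\[
\Phi_\pi(M)=\min_{\zeta>0}\ (\beta\zeta-\alpha)^2+\varphi(\zeta),\qquad
\varphi(\zeta)=\bigl\|(\diag(\lambda)+ee^\top/\zeta)_+\bigr\|_F^2 .
\]
The function $\varphi$ is convex and differentiable. So the minimizer $\zeta_*$ is unique, and
\begin{equation}\label{eq:line}
\varphi'(\zeta_*)=-2\beta^2\zeta_*+2\alpha\beta,\qquad\partial_\alpha\Phi_\pi(M)=2(\alpha-\beta\zeta_*).
\end{equation}

\emph{Step 2: A curve of large degree.} The eigenvalues $x_i(\zeta)$ of $\diag(\lambda)+ee^\top/\zeta$ are the solutions of
\[
\sum\nolimits_j\frac{e_j^2}{x-\lambda_j}=\zeta.
\]
As $(e,\lambda)$ varies, the left side ranges over a Zariski dense set of the rational functions of degree $2r$ that vanish at infinity. We may therefore choose it with simple branching. Its monodromy group is then transitive and generated by transpositions, so it equals $S_{2r}$.

For large $\zeta$ exactly $r$ eigenvalues are positive. There $\varphi'=\sum_{i\in I}(x_i^2)'$ for a set $I$ with $|I|=r$. Different sets $I$ of size $r$ give different functions. Otherwise we have a relation $\sum_ic_i(x_i^2)'=0$ with $c_i\ne c_j$ for some $i,j$. Subtracting its image under the transposition $(i\,j)$ shows that $x_i^2-x_j^2$ is constant. By monodromy this holds for all pairs $i,j$. That is impossible, since exactly one eigenvalue is unbounded as $\zeta\to0$.

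So for large $\zeta$ the graph of $\varphi'$ lies on an irreducible plane curve of degree $\delta\ge\binom{2r}{r}\ge6$.

\emph{Step 3: The Galois group.} Suppose $\Phi_\pi$ is solvable of order $n$ over $\KK$. Enlarge $\KK$ to contain $e$, $\lambda$ and the coefficients of a real equation of the curve. For $\beta$ in a fixed interval and $\alpha$ large, $\zeta_*$ is large. Choose such $\alpha,\beta$ algebraically independent over $\KK$.

Apply Lemma~\ref{lem:puiseux} to a difference quotient in $\alpha$. The second equation of~\eqref{eq:line} gives
\[
\zeta_*\in\KK(\alpha,\beta)_n=\KK(\beta^2,\alpha\beta)_n .
\]
By the first equation, $\zeta_*$ is the abscissa of an intersection point of the curve with a line whose two coefficients are algebraically independent over $\KK$. By uniform position, the minimal polynomial of $\zeta_*$ over $\KK(\beta^2,\alpha\beta)$ has Galois group $S_\delta$. The composition factor $A_\delta$ is simple and not cyclic. Hence $\delta!/2\le n!$, and so $n\ge\delta$. \qed

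\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\emph{Part (i).} In the notation of Definition~\ref{def:stair}, Arveson's distance formula~\cite{arveson} states that
\[
\min\bigl\{\|E'\|_2:\ P_{R_j}E'|_{C_j}=P_{R_j}E|_{C_j}\text{ for all }j\bigr\}=\max_j\bigl\|P_{R_j}E|_{C_j}\bigr\|_2 .
\]
It applies equally after tensoring all spaces with $\CC^k$. Place the matrices $E$ of the different staircases along the diagonal of one larger matrix. We obtain a linear map $E\mapsto\sum_i\tr(\tilde B_i^*E)\,\xi_i$ from a full matrix space onto $\cS$. At every width, it sends the unit ball onto the unit ball. Hence $\hat h_k(G)=\|\sum_i\tilde B_i\otimes G_i\|_*$.

Put $B_i=\frac12\tilde B_i^\RR$. Lemma~\ref{lem:complex} gives $h_k(H)=\|\cB(H)\|_*$. The maximizers in~\eqref{eq:lmo} are the subgradients of the support function $h_k$. By the chain rule, $\cB^*(\Ortho(\cB(H)))$ is one of them.

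\emph{Part (ii), algebraic bound.} By Proposition~\ref{prop:rigid} the interpolation property fails, so Proposition~\ref{prop:limit} applies. Suppose $h_k$ is solvable of order $n$. Let $r$ be the largest integer with $4d(2r+1)\le k$, and put $N=2r+1$.

Padding the coordinates of a gradient with zeros does not change the value of the LMO. So $h_{4dN}$ is also solvable of order $n$. Enlarge $\KK$ to contain the entries of the template and the coefficients of $a$ and $H$. For fixed $M$, apply Lemma~\ref{lem:puiseux} first as $\varepsilon\to0$ and then as $1/t\to0$. This shows that $\Phi_\pi$ is solvable of order $n$. For large $k$, Proposition~\ref{prop:galois} gives $n\ge\binom{2r}{r}\ge2^r$, and $r$ grows linearly in $k$.

\emph{Part (ii), reduction.} By duality, the max-cut value is $\theta=\min\{\sum_ix_i:\diag(x)\succeq G\}$. A minimizer has $x_i\ge-\|G\|_2$ and $\sum x_i\le N\|G\|_2$, so $\|x\|\le3N\|G\|_2$. Let $\pi$ consist of singletons. For $\alpha>0$,
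\[
\frac{\Phi_\pi(-G-\alpha I)-N\alpha^2}{2\alpha}
=\min_{\diag(x)\succeq G}\Bigl(\sum\nolimits_ix_i+\frac{\|x\|^2}{2\alpha}\Bigr)
\in\Bigl[\theta,\ \theta+\frac{9N^2\|G\|_2^2}{2\alpha}\Bigr].
\]
Choose $\alpha$, then $t$, then $1/\varepsilon$ as sufficiently large powers of two. By Proposition~\ref{prop:limit}, exponents of polynomial size make the total error at most $2^{-b-1}$. Since $|h_k(H)-h_k(H')|\le\|H-H'\|_*$, it suffices to know $a$, $H$ and $h_{4dN}(H)$ to polynomially many bits. \qed

\subsection{Proof of Corollary~\ref{cor:irreducible}}\label{app:irreducible}

\emph{Sufficiency.} The full space is immediate. For~\eqref{eq:twin} we repeat the argument of~\cite{skewon} with either sign. Let $Z$ be a contraction in that space. The conditions $YU=Z$ and $U^\top Y=\sigma Z^\top$ prescribe a block column and a block row of $Y$, and they agree on the overlap. By~\cite{parrott,dkw}, some contraction $Y$ satisfies both. So does $(Y+\sigma Y^\top)/2$.

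Hence the feasible set is $\{YU:\ Y^\top=\sigma Y,\ \|Y\|_2\le1\}$. On it, $\inner{YU}{H}=\frac12\inner{Y}{HU^\top+\sigma UH^\top}$, which gives~\eqref{eq:twinformula}. This formula is solvable of order $O(k)$, so case (ii) is excluded.

\emph{Necessity.} Assume case (i), and let $\tilde\cS$ be the space~\eqref{eq:complex}. It has two irreducible blocks, and we write its elements as $\eta_1\oplus\eta_2$. It is invariant under the involution $\eta_1\oplus\eta_2\mapsto\eta_2^\top\oplus\eta_1^\top$. It determines the spaces $\cZ_k$, because
\[
\operatorname{span}_\RR\{T_i:s_i=s\}=\{T\in\RR^{p\times q}:T\oplus sT^\top\in\tilde\cS\}.
\]
If $\tilde\cS$ is a sum of two one-step staircases, then $\cZ_k$ is the full space. We claim that otherwise there are isometries $U_1,U_2:\CC^q\to\CC^p$ with
\begin{equation}\label{eq:twostep}
\tilde\cS=\{\eta_1\oplus\eta_2:\ U_1^*\eta_1=\eta_2U_2\}.
\end{equation}

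If $\tilde\cS$ is reduced, it is a two-step staircase, which is~\eqref{eq:twostep}. If it is not reduced, one of its blocks is norming. The substitution $Y_i\mapsto s_iY_i^\top$ exchanges the norms of the two blocks, so both are norming. Both are then irreducible reduced forms, and hence full matrix spaces. The map $\eta_1\mapsto\eta_2$ is a bijection between them that preserves norms at every width. Such a map preserves the triple product $xy^*z$~\cite[\S4.4]{blm}, and so it is multiplication by unitaries on the two sides. This gives~\eqref{eq:twostep} with $p=q$.

The pairs $(a,b)$ with $a\eta_1=\eta_2b$ on $\tilde\cS$ form a complex line. This follows from Step 4 of Appendix~\ref{app:rigid} in the reduced case, and from Schur's lemma in the other case. The line is defined by real equations, so we may take $U_1$ and $U_2$ real. The involution shows that $(U_2^\top,U_1)$ lies on the same line as $(U_1^\top,U_2)$. Hence $U_2=\sigma U_1$ with $\sigma=\pm1$.

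Put $U_0=U_1$. The matrices $T$ of sign $s$ are then exactly those with $U_0^\top T=\sigma s\,T^\top U_0$. Splitting $\RR^{k\times k}$ into symmetric and skew matrices turns this into~\eqref{eq:twin}. \qed

\end{document}
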